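# How Large Is the Region of Weak Quasi-Convexity of a Linear Recurrent Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a linear recurrent neural network (RNN) in canonical form is weakly quasi-convex wherever a positive-real condition holds. We ask how likely an initialization of order $n$, chosen without seeing the true system, is to satisfy weak quasi-convexity for all output weights. For independent real poles in an interval, the probability is $\exp(-(1+o(1))\log^2 n/(8\gamma))$ in canonical form, where $\gamma$ is an explicit ratio of elliptic integrals. In modal form it is $\exp(-\Theta(\gamma n^2))$. Against the worst true system, the best canonical initialization achieves $\exp(-(1+o(1))\log^2 n/(2\gamma))$. For Wishart state matrices, the canonical probability is at least $3/4$ for every $n$, while the modal probability is at most $e^{-\Omega(n^2)}$.

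## 1. Introduction

A region in which the loss is well behaved is useful only if training can start there. Hardt, Ma and Recht [8] proved weak quasi-convexity for linear systems in canonical form when the ratio of the true and learned characteristic polynomials is positive real. For systems outside their class, including systems with random poles, they recover the condition by adding states. Datar, Datar, Monfared and Dietrich [4] carry the condition to continuous time and compare the canonical form with the modal form of [10]. They show that the same proof breaks down for the modal form, but note that this does not disprove weak quasi-convexity. They also point out that their experiments, which perturb the true parameters in two different coordinate systems, are biased toward the canonical form.

We give both parametrizations the same poles and ask how large the two regions are as the order grows. To our knowledge, neither size has been estimated before. The table lists the probabilities we obtain, omitting factors $1+o(1)$ in the exponents.

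| True poles | Canonical form | Modal form |
|---|---|---|
| Random-matrix ensemble of [4] | at least $3/4$ | $\exp(-\Omega(n^2))$ |
| Independent | $\exp(-\log^2 n/(8\gamma))$ | $\exp(-\Theta(\gamma n^2))$ |
| Worst case | $\exp(-\log^2 n/(2\gamma))$ | $0$ |

The upper bounds concern the weak quasi-convexity inequality itself, so no better certificate can overcome them.

Several ideas in the proofs are borrowed. Squared logarithms are familiar from the entropy of analytic functions [11] and from small deviations of smooth Gaussian processes [1], and the link between entropy and small deviations is due to [9]. Dimension-free concentration of eigenvalue statistics is also classical [7].

Sections 2 and 3 state the results and Section 4 concludes. The proofs are in Appendices A–D.

## 2. Main Results

Let $G$ and $G_*$ be the transfer functions of the network and the true system, both stable and of order $n$. With $E=G-G_*$, the loss of [4] is $\mathcal L=\|E\|^2$ for the inner product
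$$\langle f,g\rangle=\frac1{2\pi}\int_{\mathbb R}f(i\omega)\overline{g(i\omega)}\,d\omega .$$
The network has distinct real poles $-\mu_j$ and the true system has distinct real poles $-\lambda_j$. We call $\mu_j,\lambda_j>0$ the *rates* and put
$$p(s)=\prod_j(s+\mu_j),\qquad p_*(s)=\prod_j(s+\lambda_j),\qquad F=p_*/p .$$

In the **canonical form**, $G=q/p$. The parameter $\theta$ consists, up to signs, of the coefficients of $p$ and $q$, and those of $q$ are the output weights $c$. In the **modal form**, $G=\sum_jc_j/(s+\mu_j)$ and $\theta=(-\mu,c)$.

Let $\dot G$ be the derivative of $G$ in the direction $\theta-\theta_*$. Direct differentiation, as in [4, 8], gives
$$(\theta-\theta_*)^T\nabla\mathcal L(\theta)=2\langle E,\dot G\rangle,\qquad 
\dot G=\begin{cases}FE&\text{(canonical)},\\[2pt] \sum_j\frac{s+\lambda_j}{s+\mu_j}E_j&\text{(modal)},\end{cases}\tag{1}$$
where $E_j=c_j/(s+\mu_j)-c_{*j}/(s+\lambda_j)$.

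**Definition 1 (Compatible poles)** *Let $\tau\in[0,1]$. The pair $(\mu,\lambda)$ is $\tau$-compatible for a parametrization if*
$$(\theta-\theta_*)^T\nabla\mathcal L(\theta)\ge\tau\mathcal L(\theta)\quad\text{for all output weights }c,c_*.$$
*In the modal form this is required for only one of the $n!$ orderings of $\lambda$. We denote the sets of compatible pairs by $\mathcal C^\tau_{\rm can}$ and $\mathcal C^\tau_{\rm mod}$.*

These are the largest sets that any test based on the state matrices alone can certify. The condition $2\operatorname{Re}F(i\omega)\ge\tau$ of [4, Theorem 1] is one such test.

**Assumption 1** *All rates lie in an interval $[a,b]\subset(0,\infty)$, which may depend on $n$. Its logarithmic length $\ell=\log(b/a)$ is bounded away from zero and is at most $n^{o(1)}$.*

This assumption is in force except in the results on random matrices. It allows both fixed intervals and ranges of time scales that grow faster than any power of $n$. With $\mathbf K$ the complete elliptic integral of the first kind as a function of the modulus, put
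$$\gamma=\frac{\pi\,\mathbf K(a/b)}{\mathbf K\big(\sqrt{1-a^2/b^2}\big)}\ \ge\ \frac{\pi^2}{2\log(4b/a)} .$$
The inequality is asymptotically an equality as $b/a\to\infty$ [2]. Under Assumption 1, $\gamma=O(1)$ and $1/\gamma=n^{o(1)}$.

### 2.1. Independent Poles

**Theorem 2 (Size of the regions)** *Let the $2n$ rates be independent and identically distributed. Suppose their logarithms have a density between $\eta/\ell$ and $1/(\eta\ell)$ on $[\log a,\log b]$, for a constant $\eta>0$. Then for every $\tau\in[0,1]$,*
$$\mathbb P(\mathcal C^\tau_{\rm can})=\exp\Big(-(1+o(1))\frac{\log^2n}{8\gamma}\Big),$$
$$\exp\big(-(2+o(1))\gamma n^2\big)\le\mathbb P(\mathcal C^\tau_{\rm mod})\le\exp\big(-(\tfrac12+o(1))\gamma n^2\big).$$
*Both upper bounds hold uniformly over deterministic choices of $\mu\in[a,b]^n$. The canonical one holds uniformly over all stable monic real polynomials $p$ of degree $n$.*

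Thus, for the canonical form, sampling from the law of the true poles is optimal to leading order in the exponent.

The reason for the gap is that the canonical form sees the rates only through $\log F$. This analytic function has only $O(\log n/\gamma)$ significant coordinates. In the modal form, compatibility determines each successive true rate to exponential accuracy from the preceding ones.

### 2.2. Worst-Case Poles

**Theorem 3 (Optimal initialization)** *For every $\tau\in[0,1]$,*
$$\sup_{\text{laws of }\mu}\ \inf_{\lambda}\ \mathbb P\big((\mu,\lambda)\in\mathcal C^\tau_{\rm can}\big)=\exp\Big(-(1+o(1))\frac{\log^2n}{2\gamma}\Big).$$
*Allowing arbitrary stable $p$ does not change these asymptotics. For the modal form the corresponding value is $0$ for every $n\ge2$.*

The canonical lower bound comes from a finite list of initializations, which gives a convergence guarantee without extra states. For a stable monic $p_0$ of degree $n$, define the closed convex set of canonical parameters
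$$\mathcal B(p_0)=\{\theta:\ |p(i\omega)/p_0(i\omega)-1|\le\tfrac12\ \text{ for all }\omega\}.$$

**Corollary 4 (Restarts)** *There is a list of $\exp((1+o(1))\log^2n/(2\gamma))$ polynomials, depending only on $n,a,b$, with the following property. For every true system there is a $p_0$ in the list such that gradient flow projected onto $\mathcal B(p_0)$, started anywhere in that set, satisfies*
$$\mathcal L(\theta(t))\le\frac{3\|\theta(0)-\theta_*\|^2}{2t}.$$

## 3. Random-Matrix Systems

The experiments in [4] use $A_*=-I-Z^TZ$, where $Z$ is $n\times n$ with independent centered Gaussian entries. We read the parameter $n^{-1/2}$ given there as their standard deviation. Eigenvalues fluctuate much less than independent points do, and this removes the dependence on $n$ for the canonical form.

**Theorem 5 (Dimension-free compatibility)** *Let $\lambda$ and $\mu$ be the spectra of two independent copies of $I+Z^TZ$. There are absolute constants $\tau_0,\kappa>0$ such that*
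$$\mathbb P(\mathcal C^{\tau_0}_{\rm can})\ge\tfrac34\ \text{ for all }n,\qquad \mathbb P(\mathcal C^0_{\rm mod})\le e^{-\kappa n^2}\ \text{ for all large }n.$$

The separation does not depend on an adversarial choice of $c_*$, and the canonical results also apply to the setting of [8].

**Proposition 6 (Variants)** *(i) The displayed estimates of Theorems 2 and 5 remain true if $c_*$ is a prescribed function of $\lambda$ and only $c$ is arbitrary. (ii) For $\tau=0$, the canonical statements of Theorems 2 and 3 hold in discrete time, with poles $(1-\lambda_j)/(1+\lambda_j)$ and $(1-\mu_j)/(1+\mu_j)$.*

## 4. Conclusions and Future Work

Measured on the same poles, the canonical region occupies a quasi-polynomially small fraction of all pairs, and a constant fraction for random-matrix spectra. The modal region occupies a fraction that is exponentially small in $n^2$. This gives a quantitative proof of the advantage suggested in [4].

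Compatibility is a property of the landscape. Its failure does not show that modal training fails, and our convergence guarantee uses a projection. We have not determined the modal constant between $1/2$ and $2$ in Theorem 2. It would also be interesting to treat block-companion forms, which lie between the two parametrizations.

## References

[1] F. Aurzada, I. Ibragimov, M. Lifshits, and J. H. van Zanten. Small deviations of smooth stationary Gaussian processes. *Theory Probab. Appl.*, 53, 2009.

[2] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38, 2017.

[3] S. Bobkov and G. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.*, 199, 2014.

[4] A. Datar, C. Datar, Z. Monfared, and F. Dietrich. Role of parametrization in learning dynamics of recurrent neural networks.

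[5] J. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[6] A. Gonchar. Zolotarev problems connected with rational functions. *Math. USSR-Sb.*, 7, 1969.

[7] A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.*, 5, 2000.

[8] M. Hardt, T. Ma, and B. Recht. Gradient descent learns linear dynamical systems. *JMLR*, 19(29), 2018.

[9] J. Kuelbs and W. Li. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.*, 116, 1993.

[10] Z. Li, J. Han, W. E, and Q. Li. On the curse of memory in recurrent neural networks: approximation and optimization analysis. arXiv:2009.07799.

[11] H. Widom. Rational approximation and n-dimensional diameter. *J. Approx. Theory*, 5, 1972.

## Appendix A. Auxiliary results

For $x,y>0$ let $e_x(s)=1/(s+x)$, so that $\langle f,e_x\rangle=f(x)$, and let
$$\varrho(x,y)=\frac{|x-y|}{x+y}=\tanh\frac{|\log(x/y)|}2 .$$
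For a tuple $x$ put
$$V(x)=\prod_{j<k}\varrho(x_j,x_k),\qquad B_x(s)=\prod_j\frac{s-x_j}{s+x_j}.$$
If $y$ and the $x_j$ are distinct, the function
$$R=B_x(y)\,B_x\,e_y\tag{2}$$
has residue $1$ at $-y$ and vanishes at every $x_j$. It is therefore $e_y$ minus its projection onto the span of the $e_{x_j}$. Its norm is $|B_x(y)|\,\|e_y\|$.

We use three published results.

**(P) Pick's theorem** [5]. Let $x_j>0$ be distinct and $h_j>0$. There is an analytic $\Phi$ with positive real part on the right half-plane and $\Phi(x_j)=h_j$ if and only if $[(h_j+h_k)/(x_j+x_k)]\succeq0$.

**(Z) Zolotarev numbers** [2, 6]. Let $z_k$ be the infimum of $\max_{[a,b]}|r|/\min_{[-b,-a]}|r|$ over rational $r$ of degree at most $k$. Then $e^{-2\gamma k}\le z_k\le4e^{-2\gamma k}$. If $X$ is diagonal with entries in $[a,b]$ and $X\Gamma+\Gamma X$ has rank one, the $(k+1)$st singular value of $\Gamma$ is at most $z_k\|\Gamma\|$.

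**(D) Densities of sums** [3]. If $N$ independent vectors in $\mathbb R^m$ have densities at most $M$, their sum has density at most $(e/N)^{m/2}M$.

**Lemma 7 (Necessary conditions)** *Canonical and modal $0$-compatibility imply, respectively,*
$$\Big[\frac{F(\lambda_j)+F(\lambda_k)}{\lambda_j+\lambda_k}\Big]\succeq0,\qquad\Big[\frac{(\mu_j+\lambda_j)+(\mu_k+\lambda_k)}{(\mu_j+\mu_k)^2}\Big]\succeq0,$$
*the latter for some ordering of $\lambda$.*

**Proof** In the canonical form take $c=0$. Then $E=\sum_ju_je_{\lambda_j}$ with $u$ arbitrary, and $2\langle E,FE\rangle=2\sum_{j,k}u_ju_kF(\lambda_j)/(\lambda_j+\lambda_k)$.

In the modal form take $c_*=0$. Then $\dot G=\sum_jc_j(s+\lambda_j)/(s+\mu_j)^2$, and $2\langle E,\dot G\rangle=2\sum_{j,k}c_jc_k(\mu_k+\lambda_j)/(\mu_j+\mu_k)^2$.

Symmetrizing gives the two matrices. ■

**Lemma 8 (Thin slices)** *Let $v_1,\dots,v_m$ be linearly independent in a real Hilbert space, and let $\vartheta_k=\operatorname{dist}(v_k,\operatorname{span}_{j<k}v_j)/\|v_k\|$. Suppose that $h,h'\in(0,\infty)^m$ both make $[(h_j+h_l)\langle v_j,v_l\rangle]$ positive semidefinite and agree in their first $k-1$ entries. Then*
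$$|\log(h_k/h'_k)|\le4\operatorname{artanh}\vartheta_k,\qquad\varrho(h_k,h_k')\le2\vartheta_k .$$

**Proof** We may assume $\vartheta_k<1$. Define $Hv_j=h_jv_j$, so that $\langle Hv,v\rangle\ge0$ on the span. Write $v_k=u+u^\perp$, where $u\ne0$ is the projection onto the earlier vectors. The number $\bar h=\langle Hu,u\rangle/\|u\|^2\ge0$ depends only on $h_1,\dots,h_{k-1}$.

Since $Hu^\perp=h_kv_k-Hu$, the form takes at $\alpha u+\beta u^\perp$ the value
$$\alpha^2\bar h\|u\|^2+\alpha\beta(h_k-\bar h)\|u\|^2+\beta^2h_k\|u^\perp\|^2 .$$
Hence $(h_k-\bar h)^2\|u\|^2\le4\bar hh_k\|u^\perp\|^2$. Adding $(h_k-\bar h)^2\|u^\perp\|^2$ to both sides gives $\varrho(h_k,\bar h)\le\vartheta_k$, and in particular $\bar h>0$. The same holds for $h'_k$, and both claims follow. ■

Define Leja points $\xi_1,\xi_2,\dots$ as follows. Put $B_k=B_{(\xi_1,\dots,\xi_k)}$, with $B_0=1$, and let $\xi_{k+1}$ attain $\epsilon_k=\max_{[a,b]}|B_k|$. Then $V(\xi_1,\dots,\xi_m)=\prod_{k=0}^{m-1}\epsilon_k$.

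**Lemma 9 (Nodes)** *(i) Every $x\in[a,b]^m$ satisfies $V(x)\le(4m)^{m/2}e^{-\gamma m(m-1)/2}$.*

*(ii) Let $m\ge2$ and $w=\ell/(2(1+\ell)m^2)$. There are $x_1<\dots<x_m$ in $[a,b]$ with $V(x)\ge e^{-\gamma m^2/2}$, and intervals $J_k\subset[a,b]$ of logarithmic length $w$ and logarithmic separation at least $w$, such that every $y\in\prod_kJ_k$ satisfies*
$$|\log(y_k/x_k)|\le1/m,\qquad V(y)\ge e^{-m/2}V(x).$$

*(iii) If $y$ is log-uniform on $\prod_kJ_k$, then $S(y)=\big(\sum_l\log(x_k+y_l)\big)_{k\le m}$ has density at most $M=(e^3/w)^mV(x)^{-2}$.*

**Proof** (i) The positive semidefinite matrix $\Gamma=[2\sqrt{x_jx_k}/(x_j+x_k)]$ has trace $m$, and its determinant is $V(x)^2$ by Cauchy's formula. Apply (Z) with $X=\operatorname{diag}(x)$ and multiply the singular values.

(ii) Since $B_k(-s)=1/B_k(s)$, we have $\epsilon_k^2\ge z_k\ge e^{-2\gamma k}$. So we may take for $x$ the first $m$ Leja points, sorted. With $\delta=1/(m(1+\ell))$, let $J_k$ be the set of $y$ with
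$$\log(y/a)-(1-\delta)\log(x_k/a)\in\frac{\delta\ell}m\,[k-\tfrac12,\,k].$$
The claims on location, length and separation are immediate. For $j<k$ we have $\log(y_k/y_j)\ge(1-\delta)\log(x_k/x_j)$. Concavity of $\tanh$ gives $V(y)\ge(1-1/m)^{m(m-1)/2}V(x)\ge e^{-m/2}V(x)$.

(iii) A monic polynomial of degree $m$ is determined by $m$ values, so $S$ is injective on the box. Its Jacobian matrix with respect to $\log y$ is $[y_l/(x_k+y_l)]$. By (ii), $x_k+y_l\le e^{1/m}\sqrt{(x_k+x_l)(y_k+y_l)}$. Cauchy's formula therefore bounds the absolute determinant below by
$$(2e)^{-m}\,V(x)V(y)\prod_k\sqrt{y_k/x_k}\ \ge\ e^{-3m}V(x)^2 .$$
The density of $\log y$ is $w^{-m}$, which proves the claim. ■

## Appendix B. The canonical form

**Lemma 10 (Covering)** *Let $T=n^{\alpha+o(1)}$ with $\alpha>0$ fixed. The real functions $\nu$ with $\int_a^b|\nu(x)|\,dx/x\le T$ can be split into at most $\exp((\alpha^2+o(1))\log^2n/(2\gamma))$ classes such that any two in one class satisfy*
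$$\Big|\int_a^b\frac{\nu(x)-\nu'(x)}{s+x}\,dx\Big|\le\frac13\qquad(\operatorname{Re}s\ge0).$$

**Proof** Telescoping the products $B_k(x)B_k(s)$ gives
$$\frac1{s+x}=\sum_{k=0}^{m-1}\frac{2B_k(x)}{x+\xi_{k+1}}\cdot\frac{\xi_{k+1}B_k(s)}{s+\xi_{k+1}}+\frac{B_m(x)B_m(s)}{s+x}.$$
Integrate against $\nu$. The $k$th term becomes a fixed function of modulus at most $1$, times a real coefficient of size at most $2T\epsilon_k$. The remainder is at most $T\epsilon_m$.

Let $m$ be least with $T\epsilon_m\le1/12$. It exists because $\epsilon_k\le\tanh^k(\ell/2)$. Divide the range of each coefficient into intervals of length at most $1/(6m)$. Within a class the difference is then at most $1/6+2/12=1/3$. By Lemma 9(i), the number of classes is at most
$$\prod_{k=0}^{m-1}\lceil24mT\epsilon_k\rceil\le\prod_{k=0}^{m-1}36mT\epsilon_k\le\exp(m\Lambda-\gamma m^2/2),$$
where $\Lambda=\log(72m^{3/2}T)+\gamma/2$. The left side is at least $1$, so $m\le2\Lambda/\gamma$, which forces $m\le n^{o(1)}$. Thus $\Lambda=(\alpha+o(1))\log n$. Finally, $m\Lambda-\gamma m^2/2\le\Lambda^2/(2\gamma)$. ■

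**Lemma 11 (Confinement)** *Let $m\to\infty$, $m=n^{o(1)}$ and $N=n^{1-o(1)}$, and take $x,J_k,M$ from Lemma 9. For all large $n$ and every stable monic real $p$ of degree $n$, there is a closed set $\mathcal Y_p\subset\mathbb R^m$ with*
$$M\operatorname{vol}(\mathcal Y_p)\le n^{o(m)}e^{\gamma m^2/2},\tag{3}$$
*uniformly in $p$, that has the following property. If $\lambda$ is canonically $0$-compatible with $p$ and has at least $N$ entries in each $J_k$, then $Y(\lambda)=(\log p_*(x_k))_{k\le m}$ lies in $\mathcal Y_p$.*

**Proof** We first transfer the condition of Lemma 7 from the points $\lambda_j$ to the fixed points $x_k$. By (P), some $\Phi$ with positive real part agrees with $F$ at all $\lambda_j$. Define $\log F$ using principal logarithms of the linear factors. Then $D=\log F-\log\Phi$ is analytic in the right half-plane, vanishes at each $\lambda_j$, and satisfies $|\operatorname{Im}D|<(n+1)\pi$.

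The function $\tanh(D/(4n+4))$ maps into the unit disc, so its modulus is at most $|B_\lambda|$ by Schwarz's lemma. The $N$ rates in $J_k$ give $|B_\lambda(x_k)|\le2^{-N}$. Hence $|D(x_k)|\le8(n+1)2^{-N}$.

Let $x^{(k)}$ be $x$ without $x_k$, and put
$$g=\sum_kD(x_k)\,\frac{B_{x^{(k)}}}{B_{x^{(k)}}(x_k)} .$$
Then $g(x_k)=D(x_k)$. Also $|g|\le8m(n+1)2^{-N}/V(x)\le1$ in the right half-plane for large $n$. So $\exp((\log\Phi+g)/2)$ has positive real part, and its value at $x_k$ is $\sqrt{F(x_k)}$. By (P),
$$\Big[\frac{h_j+h_k}{x_j+x_k}\Big]\succeq0,\qquad h_k=\big(e^{Y_k}/p(x_k)\big)^{1/2}.\tag{4}$$

Let $\mathcal Y_p$ consist of all $Y$ satisfying (4) and $Y_1\in[n\log(x_1+a),\,n\log(x_1+b)]$. This interval has length at most $n\ell$.

Apply Lemma 8 with $v_k=e_{x_k}$. By (2), $\vartheta_k=\prod_{j<k}\varrho(x_j,x_k)$, which is at most $\tanh(\ell/2)$ for $k\ge2$. Given the earlier coordinates, $Y_k$ therefore ranges over a set of diameter at most $8\operatorname{artanh}\vartheta_k\le(8+4\ell)\vartheta_k$. Here we used $z/\tanh z\le1+z$.

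By Fubini's theorem, $\operatorname{vol}(\mathcal Y_p)\le n\ell(8+4\ell)^mV(x)$. Since $w=n^{-o(1)}$ and $V(x)\ge e^{-\gamma m^2/2}$, this gives (3). ■

## Appendix C. The modal form

**Lemma 12 (Outer bound)** *Fix $b\ge\mu_1>\dots>\mu_n>0$. Consider the $\lambda\in(0,b]^n$ that satisfy the second condition of Lemma 7 in the given order. Given $\lambda_1,\dots,\lambda_{k-1}$, the possible values of $\lambda_k$ have diameter at most*
$$d_k=16b\sqrt n\prod_{j<k}\varrho(\mu_j,\mu_k).$$

**Proof** The vectors $v_j=\sqrt t\,e^{-\mu_jt}\in L^2(0,\infty)$ satisfy $\langle v_j,v_k\rangle=(\mu_j+\mu_k)^{-2}$. So Lemma 8 applies with $h=\mu+\lambda\in(0,2b]^n$ and bounds the diameter by $8b\vartheta_k$.

Take $R$ from (2) with $x=(\mu_1,\dots,\mu_{k-1})$ and $y=\mu_k$, and let $r$ be its inverse Laplace transform. Then $\sqrt t\,r(t)$ is $v_k$ minus a combination of earlier vectors. On the imaginary axis $|R'/R|\le2k/\mu_k$. Hence
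$$\vartheta_k^2\le4\mu_k^2\int_0^\infty t\,r(t)^2dt=-4\mu_k^2\langle R',R\rangle\le8k\mu_k\|R\|^2=4k\,B_x(\mu_k)^2 .\qquad■$$

**Lemma 13 (Inner bound)** *Let $n\ge2$, and suppose the entries of $\lambda\in[a,b]^n$ are at least $d$ apart. Put $\beta_j=\prod_{k\ne j}\varrho(\lambda_j,\lambda_k)$. If $\mu\in[a,b]^n$ and*
$$|\mu_j-\lambda_j|\le r_j:=\frac{a\,d\,\beta_j^2}{256\,b\,n^2}\quad\text{for all }j,$$
*then $(\mu,\lambda)\in\mathcal C^1_{\rm mod}$.*

**Proof** Fix $j$ with $\mu_j\ne\lambda_j$. Let $\Theta=B_x$, where $x$ lists all $\lambda_k,\mu_k$ with $k\ne j$. Since every $r_k\le d/(4n)$, on the segment between $\lambda_j$ and $\mu_j$ we have
$$|\Theta|\ge(1-1/n)^{2n-2}\beta_j^2\ge e^{-2}\beta_j^2,\qquad|\Theta'/\Theta|\le8n/d.$$
The function
$$g(s)=\frac1{\Theta(\lambda_j)}+\frac{s-\lambda_j}{s+\lambda_j}\,(\mu_j+\lambda_j)\,\frac{1/\Theta(\mu_j)-1/\Theta(\lambda_j)}{\mu_j-\lambda_j}$$
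therefore satisfies $\|g\|_\infty\le e^2\beta_j^{-2}(1+16bn/d)\le128\,bn/(d\beta_j^2)$.

The product $\Theta g$ equals $1$ at $\lambda_j$ and $\mu_j$, and vanishes at all other rates. Thus $\|E_j\|^2=\langle\Theta gE_j,E\rangle$, which gives $\|E_j\|\le\|g\|_\infty\|E\|$. By (1),
$$\|\dot G-E\|\le\sum_j\frac{|\mu_j-\lambda_j|}a\|E_j\|\le\tfrac12\|E\|,$$
so $2\langle E,\dot G\rangle\ge\|E\|^2$. ■

## Appendix D. Proofs of theorems

In Theorems 2 and 3 it suffices to prove lower bounds for $\tau=1$ and upper bounds for $\tau=0$. With $\nu_\lambda(x)=\#\{j:\lambda_j\le x\}$,
$$\log F(s)=\int_a^b\frac{\nu_\mu(x)-\nu_\lambda(x)}{s+x}\,dx .$$
By (1), on the imaginary axis,
$$\sup|\log F|\le\tfrac13\ \Longrightarrow\ \sup|F-1|\le\tfrac12\ \Longrightarrow\ (\mu,\lambda)\in\mathcal C^1_{\rm can}.\tag{5}$$

**Proof (Theorem 2)** *Canonical lower bound.* The function $\nu=\nu_\lambda-\mathbb E\nu_\lambda$ has $\mathbb E|\nu(x)|\le\sqrt n/2$. With probability at least $1/2$ it therefore satisfies the hypothesis of Lemma 10 with $T=\ell\sqrt n$, so that $\alpha=1/2$.

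Let $P_1,\dots,P_Q$ be the probabilities of the classes. The independent vectors $\lambda$ and $\mu$ fall in the same class with probability $\sum P_i^2\ge1/(4Q)$. In that case they are compatible by (5). The bound on $Q$ in Lemma 10 gives the claim.

*Canonical upper bound.* Fix $p$ and take $m=\lceil\log n/(2\gamma)\rceil$. The law of a rate is a mixture of the log-uniform laws on $J_1,\dots,J_m$, each with weight $\pi_0=\eta w/\ell=n^{-o(1)}$, and a remainder. Put $N=\lfloor n\pi_0/2\rfloor$. By Chernoff's bound, each of these $m$ components is selected at least $N$ times, except with probability $me^{-n\pi_0/8}$.

Condition on such a selection. Then $Y(\lambda)$ is the sum of $N$ independent copies of $S(y)$ and an independent vector. By (D), its density is at most $(e/N)^{m/2}M$. Lemma 11 bounds the conditional probability of compatibility by
$$\exp\Big(-\big(\tfrac12+o(1)\big)m\log n+\tfrac12\gamma m^2\Big)=\exp\Big(-(1+o(1))\frac{\log^2n}{8\gamma}\Big).$$
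The exceptional probability $\exp(-n^{1-o(1)})$ is negligible.

*Modal upper bound.* Fix $\mu$. By Lemma 12, the compatible $\lambda$ have volume at most $n!\,(16b\sqrt n)^nV(\mu)$. The density of $\lambda$ is at most $(\eta\ell a)^{-n}$. By Lemma 9(i), the probability is at most $\exp(-\gamma n^2/2+n^{1+o(1)})$. The error term is $o(\gamma n^2)$.

*Modal lower bound.* Use Lemma 9(ii) with $m=n$. The event $\lambda\in\prod_kJ_k$ has probability at least $(\eta w/\ell)^n$. On it, Lemma 13 applies with $d=aw$. Each $\mu_j$ lies within $r_j$ of $\lambda_j$ with probability at least $\eta r_j/(\ell b)$. Since $\prod_j\beta_j^2=V(\lambda)^4\ge e^{-2n-2\gamma n^2}$, the total probability is at least $\exp(-2\gamma n^2-n^{1+o(1)})$. ■

**Proof (Theorem 3)** *Canonical lower bound.* Apply Lemma 10 to the functions $\nu_\lambda$, with $T=n\ell$ and $\alpha=1$. Choose one vector of distinct rates from each class that contains one, and let $\mu$ be uniform on this list. By (5), every $\lambda$ is compatible with a member of the list.

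*Canonical upper bound.* Fix any law of $p$. Take $m=\lceil\log n/\gamma\rceil$ and $N=\lfloor n/m\rfloor$. For $y\in\prod_kJ_k$, let $\lambda^y$ contain $N$ copies of each $y_k$, with the remaining entries equal to $a$.

This vector is a limit of vectors with distinct entries and at least $N$ entries in each $J_k$. Since $\mathcal Y_p$ is closed, Lemma 11 and the reverse Fatou lemma give
$$\inf_\lambda\mathbb P(p\text{ is compatible with }\lambda)\le\mathbb P\big(Y(\lambda^y)\in\mathcal Y_p\big).$$
Now average over log-uniform $y$. The vector $Y(\lambda^y)$ equals $NS(y)$ plus a constant, so its density is at most $N^{-m}M$. By (3), the average is at most
$$\exp\Big(-(1+o(1))m\log n+\tfrac12\gamma m^2\Big)=\exp\Big(-(1+o(1))\frac{\log^2n}{2\gamma}\Big).$$

*Modal form.* Fix $\mu$ and evaluate (1) at $\lambda=(a,\dots,a)$, $c_*=(1,-1,0,\dots,0)$ and $c=\delta c_*$. With $f=e_{\mu_1}-e_{\mu_2}\neq0$, we get $E=\delta f$ and $\dot G=-f+O(\delta)$. So $\langle E,\dot G\rangle<0$ for small $\delta>0$.

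By continuity, $\mu$ is incompatible with every ordering of every $\lambda$ close enough to $(a,\dots,a)$. For any law of $\mu$, dominated convergence shows that the probability of compatibility tends to $0$ as $\lambda$ tends to that point. ■

**Proof (Corollary 4)** Take the list from the preceding proof. By (5), $\theta_*\in\mathcal B(p_0)$ for some listed $p_0$. Every $p$ in this set is stable by Rouché's theorem. On the imaginary axis, $|p_*/p|\ge1/3$ and $|\arg(p_*/p)|\le\pi/3$. So $(\theta-\theta_*)^T\nabla\mathcal L\ge\mathcal L/3$ throughout $\mathcal B(p_0)$.

The rest is the argument of [4, 8]. The projected flow does not increase $\mathcal L$. Since the set is convex and contains $\theta_*$, it satisfies $\frac d{dt}\frac12\|\theta-\theta_*\|^2\le-\mathcal L/3$ almost everywhere. Integrating gives the bound. ■

**Proof (Theorem 5)** *Canonical form.* Let $x$ be a uniformly chosen eigenvalue of $Z^TZ$, so that $\mathbb Ex=1$. The gradient of $\operatorname{tr}f(Z^TZ)$ is $2Zf'(Z^TZ)$. The Gaussian Poincaré inequality therefore gives
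$$\mathbb E\Big|\sum_jf(\lambda_j-1)-\sum_jf(\mu_j-1)\Big|^2\le8\,\mathbb E\big[x|f'(x)|^2\big].\tag{6}$$

The phase $\phi(u)=\operatorname{Im}\log F(ie^u)$ is such a difference, with
$$f'(x)=-\frac{\operatorname{sech}(u-\log(1+x))}{2(1+x)} .$$
So is $\phi'(u)$, with $\operatorname{sech}'$ in place of $\operatorname{sech}$. We have $x/(1+x)^2\le1/4$, $\int\operatorname{sech}^2=2$ and $\int(\operatorname{sech}')^2=2/3$. Integrating (6) over $u$ gives $\mathbb E\|\phi\|_2^2\le1$ and $\mathbb E\|\phi'\|_2^2\le1/3$. Since $\sup\phi^2\le\|\phi\|_2\|\phi'\|_2$,
$$\mathbb P(\sup|\phi|>1.55)\le\frac1{\sqrt3\cdot1.55^2}<0.241 .$$

Next, (6) with $f(x)=i/(i\omega+1+x)$ gives $\mathbb E|\frac d{d\omega}\log F(i\omega)|\le\sqrt8/(1+\omega^2)$. As $\log F(i\infty)=0$, we get $\mathbb E\sup_\omega|\log F(i\omega)|\le\sqrt2\,\pi$. This supremum exceeds $500$ with probability less than $0.009$.

With probability at least $3/4$, therefore, $2\operatorname{Re}F\ge\tau_0:=2e^{-500}\cos1.55>0$ on the imaginary axis. We have not optimized $\tau_0$.

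*Modal form.* The increasingly ordered singular values $\sigma$ of $Z$ have density proportional to $e^{-n|\sigma|^2/2}\prod_{j<k}(\sigma_k^2-\sigma_j^2)$. Scaling shows that $|\sigma|^2=n-1$ at its maximum. Add to each $\sigma_k$ of the maximizer a number in $[k-1,k]/n^2$. This does not decrease the product, and it reduces the Gaussian factor by at most a factor $e^{n+1}$. Since the density integrates to $1$, it is bounded by $e^{n+1}n^{2n}$.

By the chi-square Chernoff bound, both copies satisfy $\operatorname{tr}Z^TZ\le2n$, except with probability $2(2/e)^{n^2/2}$. On this event all rates are at most $b=2n+1$, and at least half of the $\mu_j$ lie in $[1,5]$. Lemma 9(i) for $[1,5]$ gives $V(\mu)\le e^{-\kappa'n^2}$ for large $n$, with $\kappa'>0$ absolute.

Condition on such a $\mu$. A slice of diameter $d_k$ in $\lambda_k$ has diameter at most $\sqrt{d_k}$ in $\sqrt{\lambda_k-1}$. By Lemma 12, the probability that $\lambda\in(0,b]^n$ is compatible with $\mu$ is at most
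$$e^{n+1}n^{2n}\,n!\prod_k\sqrt{d_k}=e^{O(n\log n)}\,V(\mu)^{1/2}.$$
Adding the exceptional probability proves the claim. ■

**Proof (Proposition 6)** (i) Prescribing $c_*$ enlarges the events, so the lower bounds persist. If the inequality holds for one $c_*$ and all $c$, scaling $c$ to infinity shows that it holds for $c_*=0$. This is all that the modal upper bounds in Theorems 2 and 5 use.

In the canonical form, $c_*=0$ makes the Pick matrix of $F$ at the points $\mu_j$ positive semidefinite. A diagonal congruence gives the same for $1/F$. This is the first condition of Lemma 7 with $\lambda$ and $\mu$ exchanged. The two vectors are independent with the same law, so the same upper bound follows.

(ii) Put $z=(1+s)/(1-s)$. The map $G\mapsto\sqrt2\,G(z)/(1-s)$ is an isometry from the discrete-time to the continuous-time $H_2$ space, and it sends the pole $(1-\lambda)/(1+\lambda)$ to $-\lambda$. The ratio of the discrete characteristic polynomials becomes a positive constant times $F$. The canonical identity in (1) holds in both settings, so $0$-compatibility is unchanged. ■
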